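# The algebraic degree of determinantal representations of generic bivariate polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic bivariate polynomial of degree $n$ has a determinantal representation of size $2n-1$ whose entries are rational in its coefficients. For $n\ge5$ we prove that the entries of any smaller representation generate an extension of degree at least $n-2$ of the field of coefficients, and that they cannot all be expressed by unnested radicals. An extension of degree $n$ already gives the minimal size $n$, so the degree bound is optimal up to $2$. The main step is a theorem on the generic plane curve of degree $n\ge 5$: every irreducible complex Galois representation spanned by its divisor classes of degree zero has dimension at least $n-3$.

**Key words.** bivariate polynomial, determinantal representation, Picard group, normal function, Ax–Schanuel theorem

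**AMS subject classifications.** 14M12, 14H50, 14C22, 14D07, 65H04

## 1. Introduction

A *determinantal representation* of size $m$ of a bivariate polynomial $p$ is an identity
$$p(x,y)=\det(xA+yB+C)$$
with $m\times m$ matrices $A,B,C$. By a theorem of Dixon [9], a complex polynomial of degree $n$ has one of size $n$. Plestenjak and Hochstenbach [16] use such identities to solve polynomial systems by eigenvalue methods. For that purpose both the size of the matrices and the work needed to find them matter.

Boralevi, van Doornmalen, Draisma, Hochstenbach and Plestenjak [6] reach size $2n-1$ with no computation at all. The fast constructions of size $n$ begin by solving a univariate equation of degree $n$. Write $p(x,y,z)$ for the homogenized polynomial. Buckley and Plestenjak [7] treat every polynomial of degree $n\le5$, starting from the roots of $p(\alpha,1,0)$ and $p(\beta,0,1)$. Plestenjak [15] treats square-free polynomials of any degree, starting from the roots of $p(\alpha,1,0)$.

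One would like to know whether a cheaper step could do the same job. A square root, or a root of some other equation of small degree, might give size $n$, or at least a size between $n$ and $2n-1$. We show that it does not save a single row.

Let the $a_{ij}$, $i+j\le n$, be indeterminates, and put
$$K=\mathbb C(a_{ij}),\qquad p(x,y,z)=\sum a_{ij}x^iy^jz^{n-i-j}.$$
An algebraic formula for a determinantal representation is a representation of $p(x,y,1)$ over a finite extension $E$ of $K$. Such a formula may use arbitrary complex constants and any number of arithmetic operations. It may also fail for special polynomials.

**Theorem 1.1.** *Let $n\ge5$ and let $E$ be a finite extension of $K$.*

*(i) Suppose that $[E:K]\le n-3$, or that $E$ is an abelian extension of an intermediate field $E_0$ with $[E_0:K]\le n-4$. Then the smallest determinantal representation of $p$ over $E$ has size $2n-1$.*

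*(ii) If $E=K(\alpha)$ with $p(\alpha,1,0)=0$, so that $[E:K]=n$, then $p$ has a determinantal representation of size $n$ over $E$.*

Thus for every size from $n$ to $2n-2$, the least degree of a formula is $n-2$, $n-1$ or $n$. We do not decide among these three values. The second case of (i) allows one root of an equation of degree at most $n-4$, followed by any number of unnested radicals of any orders.

Let $\mathcal C$ be the curve $p=0$ over $K$, and let $h$ be the class of a line section. Part (i) follows from the next result.

**Theorem 1.2.** *Let $n\ge5$ and let $L/K$ be a finite Galois extension. Every irreducible subrepresentation of $\operatorname{Gal}(L/K)$ in $\operatorname{Pic}^0(\mathcal C_L)\otimes\mathbb C$ has dimension at least $n-3$.*

We deduce that $\operatorname{Pic}(\mathcal C_E)=\mathbb Zh$ for the fields in Theorem 1.1(i). For $E=K$ this is the classical analogue of Franchetta's conjecture for plane curves; see [14]. Its proof uses that the universal curve is a vector bundle over the plane. That structure is lost over $E$, and nothing is known in advance about where $E$ ramifies.

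Our proof starts from a rational equivalence between conjugate zero-cycles, in the spirit of the gonality bounds of Voisin [21] and Martin [13]. We pass to the infinitesimal invariants of Griffiths, Green and Voisin [20], and restrict them to deformations that fix the periods of one differential. This produces a symmetrizer in the sense of Donagi [10]. The main new ingredient is that such symmetrizers are trivial, which we prove by degenerating the curve to $n$ conjugate lines. The Ax–Schanuel theorem [1, 4] then gives a contradiction. The closest work in method is Voisin's recent application of that theorem to Chow rings of very general abelian varieties [22]. Fassina and Pirola [11] apply infinitesimal invariants of divisors to plane quartics and quintics.

Section 2 collects facts about the generic curve, and Section 3 reduces Theorem 1.1(i) to Theorem 1.2. Symmetrizers are studied in Section 4 and conjugate divisors in Section 5. Section 6 proves Theorem 1.2, and Section 7 proves Theorem 1.1(ii).

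## 2. The generic plane curve

Throughout, $n\ge5$ and $g=(n-1)(n-2)/2$. Let $S$ be the space of ternary forms of degree $n$. Then $K=\mathbb C(S)$ and $\dim S=g+3n$.

For $f\in S$ defining a smooth curve $\mathcal C_f$, let $H=H^1(\mathcal C_f,\mathbb C)$, with intersection form $Q$ and Gauss–Manin connection $\nabla$. Let $F\subset H$ be the space of holomorphic differentials. The Poincaré residue identifies $F$ with the fixed space of forms of degree $n-3$. For a tangent vector $v\in S$ put
$$\theta_v(\eta,\eta')=Q(\nabla_v\eta,\eta'),\qquad \eta,\eta'\in F .$$
This symmetric bilinear form is the derivative of the period matrix. It depends algebraically on $f$.

Beauville [2] proved that the monodromy group of smooth plane curves of degree $n$ is $\operatorname{Sp}_{2g}(\mathbb Z)$ for even $n$. For odd $n$ it is the stabilizer of a quadratic form modulo $2$ that refines $Q$. We use two consequences. The monodromy is Zariski dense in $\operatorname{Sp}(H)$. Also, for every prime $l$, the $l$-torsion $J[l]$ of the Jacobian $J$ of $\mathcal C$ is an absolutely irreducible Galois module of dimension $2g$.

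The following lemma uses a standard argument; compare [12].

**Lemma 2.1.**

*(a) $\operatorname{Pic}(\mathcal C)=\mathbb Zh$.*

*(b) Every zero-cycle of degree zero on $\mathcal C\times_K\mathcal C$ is rationally equivalent to zero.*

*(c) If $L/K$ is finite and Galois with group $\Gamma$, then $\operatorname{Pic}(\mathcal C_L)^\Gamma=\mathbb Zh$.*

*Proof.* The variety $\{(f,P):f(P)=0\}$ is a vector bundle over $\mathbb P^2$. Its Picard group is generated by $h$ and surjects onto that of the generic fibre $\mathcal C$. This proves (a).

Likewise, the triples $(f,P_1,P_2)$ with $P_1\ne P_2$ and $f(P_1)=f(P_2)=0$ form a vector bundle over the complement of the diagonal in $\mathbb P^2\times\mathbb P^2$. Its group $CH^2$ is generated by $h_1^2$, $h_1h_2$ and $h_2^2$. Their sum is the class of the removed diagonal, so it is zero. The classes $h_i^2$ vanish on $\mathcal C\times\mathcal C$. Hence every zero-cycle on $\mathcal C\times\mathcal C$ is equivalent to one on the diagonal, and (b) follows from (a).

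The obstruction to descending a $\Gamma$-invariant class to $\operatorname{Pic}(\mathcal C)$ is an element of $\operatorname{Br}(K)$ that vanishes in $\operatorname{Br}(K(\mathcal C))$. Reducible forms have codimension at least two in $S$, so the curve over the generic point of any prime divisor of $S$ is geometrically integral. The residue of the obstruction along that divisor therefore vanishes. A Brauer class that is unramified on a complex affine space is zero. This proves (c). $\square$

## 3. Reduction

In this section we derive Theorem 1.1(i) from Theorem 1.2.

**Lemma 3.1.** *If $E$ is as in Theorem 1.1(i), then $\operatorname{Pic}(\mathcal C_E)=\mathbb Zh$.*

*Proof.* Let $L$ be a Galois closure of $E$, and put $\Gamma=\operatorname{Gal}(L/K)$ and $\Gamma_E=\operatorname{Gal}(L/E)$. All irreducible constituents of $\mathbb C[\Gamma/\Gamma_E]$ have dimension at most $n-4$. In the first case this holds because the trivial representation is one of them. In the second case $\mathbb C[\Gamma/\Gamma_E]$ is a sum of representations induced from one-dimensional characters of $\operatorname{Gal}(L/E_0)$.

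Let $D\in\operatorname{Pic}(\mathcal C_E)\subset\operatorname{Pic}(\mathcal C_L)$. The complex representation generated by $nD-(\deg D)h$ is a quotient of $\mathbb C[\Gamma/\Gamma_E]$. By Theorem 1.2 it is zero, so $nD-(\deg D)h$ is torsion. The differences of the conjugates of $D$ therefore generate a finite Galois submodule of $J$. This module is a quotient of the lattice of elements of sum zero in $\mathbb Z[\Gamma/\Gamma_E]$.

If the module were nonzero, some $J[l]$ would be a quotient of this lattice. By the Brauer–Nesbitt theorem [18, §15], the composition factors of the lattice over $\overline{\mathbb F}_l$ occur in reductions of its complex constituents. They have dimension at most $n-4<2g$, which contradicts the absolute irreducibility of $J[l]$. So $D$ is $\Gamma$-invariant, and Lemma 2.1(c) applies. $\square$

**Lemma 3.2.** *If $\operatorname{Pic}(\mathcal C_E)=\mathbb Zh$, then every determinantal representation of $p$ over $E$ has size $m\ge2n-1$.*

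*Proof.* The matrix $xA+yB+zC$ has determinant $z^{m-n}p$. It gives an exact sequence on $\mathbb P^2_E$,
$$0\to\mathcal O(-2)^m\to\mathcal O(-1)^m\to\mathcal F\to0 .$$
Thus $H^0(\mathcal F)=H^1(\mathcal F)=0$. Moreover, $\mathcal F$ is annihilated by $z^{m-n}p$ and has no nonzero subsheaf with finite support.

Let $\mathcal F_0\subset\mathcal F$ consist of the sections annihilated by a power of $z$. Then $\mathcal F/\mathcal F_0$ is a torsion-free sheaf on $\mathcal C_E$. It has rank one because $p$ is a simple factor of the determinant, so it equals $\mathcal O_{\mathcal C}(b)$ for some $b$. As a quotient of $\mathcal F$ it has no $H^1$. Hence $b\ge n-2$.

The sheaf $z^{m-n}\mathcal F_0$ is annihilated by $p$ and by a power of $z$. It has finite support and is therefore zero. So multiplication by $z^{m-n}$ embeds $\mathcal O_{\mathcal C}(b+n-m)$ in $\mathcal F$. Since $H^0(\mathcal F)=0$, we get $b+n-m\le-1$, and thus $m\ge2n-1$. $\square$

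A representation of size $2n-1$ exists over $K$ by [6, Example 5.3]. Together with the two lemmas, this gives Theorem 1.1(i).

## 4. Unions of lines

For a smooth curve $\mathcal C_f$ and a differential $\omega\in F$ put
$$G=\{v\in S:\ \theta_v(\omega,\cdot)=0\}.$$
These are the first-order deformations of the curve along which $\omega$ can be continued with constant periods. A *symmetrizer* on a subspace $V\subset G$ is a linear map $\beta:V\to F$ such that
$$\theta_v(\beta(v'),\cdot)=\theta_{v'}(\beta(v),\cdot)\qquad\text{for all }v,v'\in V. \tag{4.1}$$
Every linear map with values in $\mathbb C\omega$ is a symmetrizer. We call these *trivial*.

**Proposition 4.1.** *Let $V\subset G$ be a subspace of codimension $r\le n-4$ that depends rationally on $(f,\omega)\in S\times F$. For general $(f,\omega)$, every symmetrizer on $V$ is trivial. In particular, if $\eta\in F$ and $\theta_v(\eta,\cdot)=0$ for all $v\in V$, then $\eta\in\mathbb C\omega$.*

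The last assertion follows from the first by taking $\beta(v)=\mu(v)\eta$ with $0\ne\mu\in V^*$. Before the proof we compute the limit of $\theta$ at a union of lines.

Let $\ell_1,\dots,\ell_n$ be general linear forms, and write $[ijk]=\det(\ell_i,\ell_j,\ell_k)$. For a general $f_1\in S$ put
$$f_0=\ell_1\cdots\ell_n,\qquad f_\varepsilon=f_0+\varepsilon f_1 .$$
Let $P_{ij}$ be the node $\ell_i=\ell_j=0$. On the curve $f_0=0$, an element $\eta\in F$ has a residue $\eta_{ij}$ at $P_{ij}$ along the $i$th line. This identifies $F$ with the space of *flows*, that is, arrays with
$$\eta_{ji}=-\eta_{ij},\qquad\sum_{j\ne i}\eta_{ij}=0 .$$
Let $\Delta_{ijk}$ be the unit flow around the triangle $i\to j\to k\to i$.

The nodes impose independent conditions on $S$. The forms that vanish at all of them make up a space $N$ of dimension $2n+1$. It is the tangent space at $f_0$ to the variety of products of linear forms.

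Near $f_0$, let $q_{ij}$ be a smoothing parameter of $P_{ij}$, and identify differentials with flows by their periods on the vanishing cycles. By the Picard–Lefschetz formula and the nilpotent orbit theorem [17], the period matrix is
$$\Pi(\eta,\eta')=\sum_{i<j}\eta_{ij}\eta'_{ij}\log q_{ij}+\Pi_0(\eta,\eta'),$$
with $\Pi_0$ holomorphic at $f_0$. We have $\theta_v=d_v\Pi$, up to a nonzero constant that we suppress.

Let $\mathcal T$ be the module of vectors $v(\varepsilon)\in S$ that are regular at $\varepsilon=0$ and satisfy $v(0)\in N$. For such a vector $d\log q_{ij}(v(\varepsilon))$, evaluated at $f_\varepsilon$, is regular at $\varepsilon=0$. Hence $\theta$ has a limit on $T_0=\mathcal T/\varepsilon\mathcal T$. There is an exact sequence
$$0\to S/N\to T_0\to N\to0 .$$
We describe the element $\varepsilon v_1$ of $S/N$ by the symmetric array $\gamma_{ij}=(v_1/f_1)(P_{ij})$. Every symmetric array occurs, and
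$$\theta_\gamma(\eta,\eta')=\sum_{i<j}\gamma_{ij}\eta_{ij}\eta'_{ij}. \tag{4.2}$$

Suppose next that $\eta_{12}=\eta_{23}=\eta_{31}=0$. Then $\Pi(\eta,\Delta_{123})$ is holomorphic at $f_0$. On a union of lines it is, up to sign, the integral of $\eta$ around the triangle formed by the first three lines. On the $i$th of these lines $\eta=\sum_{m\ge4}\eta_{im}\,d\log\ell_m$. So for $v\in T_0$ with image $\bar v\in N$,
$$\theta_v(\eta,\Delta_{123})=\pm\, d_{\bar v}\sum_{m\ge4}\left(\eta_{1m}\log\frac{[12m]}{[13m]}+\eta_{2m}\log\frac{[23m]}{[12m]}+\eta_{3m}\log\frac{[13m]}{[23m]}\right), \tag{4.3}$$
where the $\eta_{im}$ are held constant.

*Proof of Proposition 4.1.* Regard the coefficients of $\ell_1,\dots,\ell_n,f_1,\omega$ as indeterminates that generate a field $K'$ over $\mathbb C$. The algebraic identities (4.2) and (4.3) hold over $K'$, and $(f_\varepsilon,\omega)$ is a generic point of $S\times F$.

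*Step 1. Passing to the limit.* All $\omega_{ij}$ are nonzero. By (4.2), the map $\gamma\mapsto\theta_\gamma(\omega,\cdot)$ from $S/N$ to $F^*$ is onto. Its kernel consists of the arrays
$$\gamma_{ij}=(u_i-u_j)/\omega_{ij}.$$
We identify this kernel with the space $\mathcal U$ of vectors $u=(u_1,\dots,u_n)$ modulo constant vectors. It follows that $\dim G=3n$, and that the limit $G_0\subset T_0$ of $G$ fits into an exact sequence
$$0\to\mathcal U\to G_0\to N\to0 .$$

Let $V_0\subset G_0$ be the limit of $V$. It has codimension $r$. A nontrivial symmetrizer on $V$ is a nonzero solution $V\to F/\langle\omega\rangle$ of (4.1). After multiplication by a suitable power of $\varepsilon$, it reduces to a nonzero solution on $V_0$. It therefore suffices to show that every symmetrizer $\beta$ on $V_0$ is trivial.

The symmetric group acts on $K'$ by permuting the $\ell_i$, and it fixes $(f_\varepsilon,\omega)$. Since $V$ depends rationally on this pair, $V_0$ is preserved by the resulting semilinear action. So a property of $V_0$ that holds for one choice of indices also holds after any permutation of them. We refer to this as *symmetry*.

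Put $U=V_0\cap\mathcal U$ and $s=\dim U$, and let $N'$ be the image of $V_0$ in $N$. Then
$$\operatorname{codim}_NN'=(2n+1)-(3n-r-s)\le s-3 . \tag{4.4}$$
In particular $s\ge3$. Define $x_{ij}\in U^*$ by $x_{ij}(u)=u_i-u_j$. The forms $x_{12},\dots,x_{1n}$ span $U^*$, so three of them are independent. By symmetry, $x_{ij},x_{ik},x_{im}$ are independent for all distinct $i,j,k,m$.

*Step 2. The shape of $\beta$ on $U$.* Define linear forms $b_{ij}=b_{ji}$ on $V_0$ by $b_{ij}(v)=\beta(v)_{ij}/\omega_{ij}$. Evaluating (4.1) at $\Delta_{ijk}$ and using (4.2), we obtain
$$x_{ij}\wedge b_{ij}+x_{jk}\wedge b_{jk}+x_{ki}\wedge b_{ki}=0\quad\text{on }U. \tag{4.5}$$
In the rest of this step all forms are restricted to $U$. Since $x_{ij}+x_{jk}+x_{ki}=0$, Cartan's lemma gives
$$b_{ij}-b_{ik}\in\langle x_{ij},x_{ik}\rangle .$$
Subtracting a trivial symmetrizer changes all $b_{ij}$ by one arbitrary linear form. We may therefore assume that $b_{12}\in\langle x_{12}\rangle$ and $b_{13}\in\langle x_{13}\rangle$. For $m\ge4$ we then have
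$$b_{1m}\in\langle x_{12},x_{1m}\rangle\cap\langle x_{13},x_{1m}\rangle=\langle x_{1m}\rangle .$$
Now (4.5) for the triangle $1,i,j$ gives $x_{ij}\wedge b_{ij}=0$. So there are scalars $w_{ij}=w_{ji}$ such that
$$\beta(u)_{ij}=w_{ij}(u_i-u_j)\qquad\text{for all }u\in U. \tag{4.6}$$

*Step 3. The scalars vanish.* The vectors $u\in U$ with $u_1=u_2=u_3$ form a space of dimension $s-2$. Take such a vector and normalize it by $u_1=0$. Then $\theta_u(\cdot,\Delta_{123})=0$, so (4.1) gives
$$\theta_v(\beta(u),\Delta_{123})=0\qquad\text{for all }v\in V_0 .$$
By (4.6), the flow $\beta(u)$ vanishes on the edges of the triangle $1,2,3$, and $\beta(u)_{im}=-w_{im}u_m$ for $i\le3<m$. Formula (4.3) shows that the linear form $\sum_{m\ge4}u_mc_m$ on $N$ vanishes on $N'$, where
$$c_m=(w_{1m}-w_{2m})\,d\log[12m]+(w_{2m}-w_{3m})\,d\log[23m]+(w_{3m}-w_{1m})\,d\log[13m].$$

When only $\ell_m$ varies, all $c_{m'}$ with $m'\ne m$ vanish. The brackets $[12m],[23m],[13m]$ are linear coordinates of $\ell_m$. So $c_m$ is nonzero on these variations unless
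$$w_{1m}=w_{2m}=w_{3m}. \tag{4.7}$$
If (4.7) failed for every $m\ge4$, we would have $s-2$ independent linear forms vanishing on $N'$. This contradicts (4.4), so (4.7) holds for some $m$.

The arrays $w$ that arise from symmetrizers of the shape (4.6) form a vector space over $K'$, and this space is preserved by symmetry. It is not a finite union of proper subspaces, so one value of $m$ satisfies (4.7) for all its elements. By symmetry, $w_{im}=w_{jm}$ for all distinct $i,j,m$. Thus all $w_{ij}$ equal one scalar $c$.

Since $\beta(u)$ is a flow, $c\sum_j(u_i-u_j)=0$ for every $i$ and every $u\in U$. As $U\ne0$, this forces $c=0$. Hence $\beta$ vanishes on $U$.

*Step 4. The remaining directions.* Let $v\in V_0$. By (4.1) we now have $\theta_u(\beta(v),\cdot)=0$ for all $u\in U$. At $\Delta_{ijk}$ this reads
$$b_{ij}(v)\,x_{ij}+b_{jk}(v)\,x_{jk}+b_{ki}(v)\,x_{ki}=0 .$$
Therefore $b_{ij}(v)=b_{jk}(v)=b_{ki}(v)$ for every triangle, and $\beta(v)$ is a multiple of $\omega$. $\square$

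## 5. Conjugate divisors

Let $L/K$ be finite and Galois with group $\Gamma$. Let $\rho\subset\operatorname{Pic}^0(\mathcal C_L)\otimes\mathbb C$ be an irreducible subrepresentation of dimension $r$. Choose a finitely generated, torsion-free, $\Gamma$-stable subgroup $\Lambda\subset\operatorname{Pic}^0(\mathcal C_L)$ with $\rho\subset\Lambda_{\mathbb C}$.

Let $X$ be a variety with function field $L$ that is an étale $\Gamma$-cover of an open set of smooth forms in $S$. We shrink this open set whenever convenient. The tangent spaces of $X$ are identified with $S$, and $\Lambda$ is a group of sections of the relative Jacobian over $X$.

These sections define a family of 1-motives [8, §10]. Its Hodge realization is an admissible, graded-polarizable variation of integral mixed Hodge structures. With complex coefficients it is an extension
$$0\to H\to\widehat H\to\Lambda_{\mathbb C}\to0,$$
where $\Lambda$ is constant of type $(1,1)$. The Hodge subbundle $\widehat F=F^1\widehat H$ is an extension of $\Lambda_{\mathbb C}$ by $F$. If divisors representing a basis of $\Lambda$ are chosen, $\widehat F$ consists of the differentials with simple poles whose residue divisor lies in their span. We accordingly call the image in $\Lambda_{\mathbb C}$ the *residue*.

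For $\eta\in F$, let $\hat\eta$ be the linear form on $\widehat H$ that vanishes on $\widehat F$ and equals $Q(\cdot,\eta)$ on $H$. We extend $\theta$ by
$$\theta_v(\xi,\eta)=\hat\eta(\nabla_v\xi),\qquad\xi\in\widehat F,\quad\eta\in F .$$
If $\xi$ has residue $\lambda\in\Lambda$, this tensor represents the infinitesimal invariant of $\lambda$.

Let $e_1,\dots,e_r$ be a basis of $\rho$ that is orthonormal for a $\Gamma$-invariant Hermitian product. Let $\bar e_1,\dots,\bar e_r\in\Lambda_{\mathbb C}$ be the complex conjugates. At a general point of $X$, choose $\xi_i,\xi_i'\in\widehat F$ with residues $e_i$ and $\bar e_i$.

**Lemma 5.1.** *For each $\omega\in F$ there is a linear map $\beta:G\to F$ such that*
$$\sum_{i=1}^r\Big(\theta_v(\xi_i,\omega)\,\theta_{v'}(\xi_i',\eta)-\theta_{v'}(\xi_i,\omega)\,\theta_v(\xi_i',\eta)\Big)=\theta_v(\beta(v'),\eta)-\theta_{v'}(\beta(v),\eta) \tag{5.1}$$
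*for all $v,v'\in G$ and $\eta\in F$.*

*Proof.* For $\lambda,\lambda'\in\Lambda$, the zero-cycle $\sum_{\tau\in\Gamma}\tau\lambda\times\tau\lambda'$ on $\mathcal C_L\times\mathcal C_L$ is the pullback of a cycle of degree zero defined over $K$. By Lemma 2.1(b) it is rationally trivial. The corresponding tensors span $(\Lambda_{\mathbb C}\otimes\Lambda_{\mathbb C})^\Gamma$, which contains $\sum_ie_i\otimes\bar e_i$.

Let $\mathcal X\to X$ be the family of curves, and put $\mathcal Y=\mathcal X\times_X\mathcal X$. After shrinking $X$ we have
$$\sum_ie_i\times\bar e_i=0\quad\text{in }CH^2(\mathcal Y)\otimes\mathbb C .$$
We take the class of this cycle in $H^2(\mathcal Y,\Omega^2_{\mathcal Y})$ and restrict it to a fibre $R=\mathcal C_f\times\mathcal C_f$.

The class of $\lambda\in\Lambda$ in $H^1(\mathcal C_f,\Omega^1_{\mathcal X}|_{\mathcal C_f})$ comes from $S^*\otimes H^1(\mathcal O_{\mathcal C_f})=S^*\otimes F^*$. Up to a universal nonzero constant, it is the image of the infinitesimal invariant of $\lambda$ [20, §7.2]. The class of our cycle is therefore the image of the left side of (5.1), regarded as a tensor in $v,v',\omega,\eta$, under the map
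$$\textstyle\bigwedge^2S^*\otimes F^*\otimes F^*=\bigwedge^2S^*\otimes H^2(\mathcal O_R)\longrightarrow H^2(R,\Omega^2_{\mathcal Y}|_R).$$

To find the kernel of this map, filter $\Omega^2_{\mathcal Y}|_R$ with graded pieces $\bigwedge^jS^*\otimes\Omega_R^{2-j}$. The first differential $d_1$ of the resulting spectral sequence is induced by $\nabla$. It is injective on $H^1(\Omega_R^2)\cong F\oplus F$. Indeed, by Proposition 4.1, a differential annihilated by all $\theta_v$ is a multiple of every general $\omega$, and so is zero. Hence the second differential contributes nothing, and the kernel equals $d_1\big(S^*\otimes H^1(\Omega^1_R)\big)$.

Our tensor thus has the form $d_1\psi$, with
$$\psi:S\to H^1(\Omega_R^1)=(F\otimes F^*)\oplus(F^*\otimes F)\oplus\mathbb C^2 .$$
We evaluate it at $v,v'\in G$ and $(\omega,\eta)$. The summand $\mathbb C^2$ consists of flat classes and contributes nothing. A term $\zeta\otimes\mu\in F\otimes F^*$ of $\psi(v')$ contributes $\theta_v(\zeta,\omega)\mu(\eta)$, which vanishes because $v\in G$. A term $\mu\otimes\zeta\in F^*\otimes F$ contributes $\mu(\omega)\theta_v(\zeta,\eta)$. The terms of $\psi(v)$ contribute in the same way with the opposite sign. So (5.1) holds if $\beta(v)$ is the $F^*\otimes F$ component of $\psi(v)$, contracted with $\omega$. $\square$

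## 6. Constant periods

We keep the notation of Section 5. Let $\mathbf G$ be the Zariski closure of the monodromy group of $\widehat H$ on $X$.

**Lemma 6.1.** *$\mathbf G$ is the full group $\operatorname{Sp}(H)\ltimes\operatorname{Hom}(\Lambda_{\mathbb C},H)$ of automorphisms that are symplectic on $H$ and trivial on $\Lambda_{\mathbb C}$.*

*Proof.* The group $\mathbf G$ maps onto $\operatorname{Sp}(H)$. The kernel is a subrepresentation of $\operatorname{Hom}(\Lambda_{\mathbb C},H)$, so it equals $\operatorname{Hom}(\Lambda_{\mathbb C}/\Lambda_0,H)$ for some subspace $\Lambda_0$. On the preimage of $\Lambda_0$ in $\widehat H$, the group acts through the reductive group $\operatorname{Sp}(H)$. So if $\Lambda_0\ne0$, then $\widehat H$ has nonzero invariant vectors.

By the theorem of the fixed part [19], the invariants form a rational mixed Hodge substructure, and it injects into $\Lambda_{\mathbb Q}$. The extension attached to some nonzero $\lambda\in\Lambda$ then splits over $\mathbb Q$. This means that $\lambda$ is torsion, which is impossible. $\square$

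We use the Ax–Schanuel theorem in the following form.

**Theorem 6.2** (Bakker and Tsimerman [1, Theorem 1.3]; see also [4]). *Let $\mathcal V$ be an admissible, graded-polarizable variation of integral mixed Hodge structures on a smooth connected variety $Z$ with base point $z_0$. Let $\mathbf M$ be the Zariski closure of its monodromy group. Let $\Sigma$ be the set of parallel transports $\mathcal V_z\to\mathcal V_{z_0}$, $z\in Z$. Its Zariski closure $\Omega$ is an $\mathbf M$-torsor over $Z$. If $W\subset\Omega$ is an algebraic subvariety and $W_0$ is a component of $W\cap\Sigma$ whose projection to $Z$ is Zariski dense, then $\dim W-\dim W_0\ge\dim\mathbf M$.*

Let $Y$ be a dense open subset of $X\times F$, and pull back $\widehat H$ to $Y$. This does not change the monodromy group.

**Lemma 6.3.** *Let $\sigma$ be an algebraic section over $Y$ of the flat bundle associated with an algebraic representation of $\mathbf G$. Suppose that, at a general point, $\ker\nabla\sigma$ contains a vector whose image $v\in S$ has $\theta_v\neq0$. Then $\operatorname{rank}\nabla\sigma\ge\dim\mathbf G\sigma(y)$ at a very general point $y\in Y$.*

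*Proof.* Since $\nabla$ is flat, $\ker\nabla\sigma$ is an algebraic foliation on an affine open subset of $Y$. By a theorem of Bonnet [5, Theorem 1.4], the Zariski closures of its very general leaves are the fibres of a rational map. Shrink $Y$ so that this map is a topological fibration with smooth connected fibres. Let $Z$ be the fibre through $y$, and let $\mathcal Z\subset Z$ be the leaf through $y$.

The Zariski closure $\mathbf M$ of the monodromy on $Z$ is normal in $\mathbf G$. By hypothesis the period map of $H$ is not constant on $Z$, so $H$ has infinite monodromy there. Hence $\mathbf M$ maps onto $\operatorname{Sp}(H)$. Being normal, it also contains its commutators with $\operatorname{Hom}(\Lambda_{\mathbb C},H)$, and these generate $\operatorname{Hom}(\Lambda_{\mathbb C},H)$. Thus $\mathbf M=\mathbf G$.

Apply Theorem 6.2 on $Z$, with base point $y$, to the variety $W$ of those elements of $\Omega$ that carry $\sigma(z)$ to $\sigma(y)$. Its nonempty fibres over $Z$ are cosets of the stabilizer of $\sigma(y)$, so
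$$\dim W\le\dim Z+\dim\mathbf G-\dim\mathbf G\sigma(y).$$
Parallel transport along $\mathcal Z$ preserves $\sigma$. So $W\cap\Sigma$ contains a lift of $\mathcal Z$, and $\mathcal Z$ is Zariski dense in $Z$. The theorem gives $\dim W\ge\dim\mathcal Z+\dim\mathbf G$. Therefore
$$\operatorname{rank}\nabla\sigma=\dim Y-\dim\mathcal Z\ge\dim Z-\dim\mathcal Z\ge\dim\mathbf G\sigma(y).\qquad\square$$

*Proof of Theorem 1.2.* Suppose that $r\le n-4$. Let $\widehat H_\rho\subset\widehat H$ and $\widehat F_\rho\subset\widehat F$ consist of the elements with residue in $\rho$. Denote the second coordinate on $Y\subset X\times F$ by $\omega$, and consider the section
$$\sigma=\hat\omega|_{\widehat H_\rho}$$
of the flat bundle $\widehat H_\rho^*$, which has rank $2g+r$.

The derivative of $\sigma$ in a direction $(v,\dot\omega)$ restricts to $-\theta_v(\cdot,\omega)$ on $\widehat F_\rho$. The derivatives in the directions $(0,\dot\omega)$ give each linear form vanishing on $\widehat F_\rho$ exactly once. Hence $\ker\nabla\sigma$ projects isomorphically onto
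$$V=\{v\in G:\ \theta_v(\xi_i,\omega)=0\text{ for }i=1,\dots,r\}.$$
This subspace has codimension at most $r$ in $G$. Since $\rho$ is $\Gamma$-stable, $V$ is the same at all points of $X$ above a given $f$. It therefore depends rationally on $(f,\omega)$, and Proposition 4.1 applies to it. In particular $\theta$ does not vanish on $V$.

By Lemma 6.1, the orbit of $\sigma$ consists of all linear forms on $\widehat H_\rho$ that are nonzero on $H$. It has dimension $2g+r$, so $\nabla\sigma$ is onto by Lemma 6.3. Consequently there is a $v'\in G$ with
$$\theta_{v'}(\xi_1,\omega)=1,\qquad\theta_{v'}(\xi_i,\omega)=0\quad\text{for }i>1 .$$

Let $\beta$ be the map of Lemma 5.1. The left side of (5.1) vanishes on $V\times V$. So $\beta$ restricts to a symmetrizer on $V$, and $\beta(V)\subset\mathbb C\omega$. Now apply (5.1) to $v\in V$ and the chosen $v'$. The last term vanishes, and we find that $\xi=\xi_1'+\beta(v')$ satisfies
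$$\theta_v(\xi,\cdot)=0\qquad\text{for all }v\in V. \tag{6.1}$$
Thus the linear system (6.1) has a solution $\xi\in\widehat F$ with residue $\bar e_1$ at a general point of $Y$. After shrinking $Y$, we may take $\xi$ to be an algebraic section.

Let $v_1,v_2$ be vector fields tangent to the foliation $\ker\nabla\sigma$. The residue of $\xi$ is constant, so $\nabla_{v_j}\xi$ lies in $H$. By (6.1) it lies in $F$. The same holds for the field $[v_1,v_2]$, and flatness gives
$$\nabla_{v_1}\nabla_{v_2}\xi-\nabla_{v_2}\nabla_{v_1}\xi=\nabla_{[v_1,v_2]}\xi\in F .$$
Pairing with $F$, we see that $v\mapsto\nabla_v\xi$ is a symmetrizer on $V$. By Proposition 4.1 its values are multiples of $\omega$. Moreover, $\omega\in H$ is flat along the leaves, because $\sigma|_H=Q(\cdot,\omega)$. Hence $\omega\wedge\xi$ is flat along the leaves.

It follows that the section $\sigma'=(\sigma,\omega\wedge\xi)$ of $\widehat H_\rho^*\oplus\bigwedge^2\widehat H$ has $\ker\nabla\sigma'=\ker\nabla\sigma$. In particular
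$$\operatorname{rank}\nabla\sigma'=2g+r .$$

Finally, choose $t\in\operatorname{Hom}(\Lambda_{\mathbb C},H)$ with values in $\omega^\perp$ and with $t(\bar e_1)\notin\mathbb C\omega$. This is possible because $g\ge2$. The one-parameter subgroup of $\mathbf G$ generated by $t$ fixes $\sigma$ and moves $\omega\wedge\xi$ along a line. So the orbit of $\sigma'$ has dimension greater than $2g+r$. This contradicts Lemma 6.3. $\square$

## 7. One root of degree $n$

For the upper bound we use the classical correspondence between line bundles and determinantal representations. Over any field, a line bundle of degree $g-1$ without nonzero sections on a smooth plane curve of degree $n$ is the cokernel of an $n\times n$ matrix of linear forms. The determinant of this matrix is an equation of the curve [3, Proposition 3.1].

*Proof of Theorem 1.1(ii).* The point $P=(\alpha,1,0)$ of $\mathcal C$ is defined over $E=K(\alpha)$. Put $k=n(n-1)/2$, the dimension of the space of forms of degree $n-2$. The line bundle
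$$\mathcal L=\mathcal O_{\mathcal C}(n-2)(-kP)$$
has degree $n(n-2)-k=g-1$.

The pairs consisting of a smooth form $f$ and a point of $\mathcal C_f$ on the line $z=0$ make up an irreducible variety with function field $E$. By semicontinuity, it suffices to prove $H^0(\mathcal L)=0$ for one such pair. Take any smooth curve of degree $n$. A nonzero form of degree $n-2$ can vanish on it to order at least $k$ only at the finitely many zeros of the Wronskian of this linear system. Choose another point of the curve and move it to the line $z=0$ by a change of coordinates. This gives the required pair.

We obtain an $n\times n$ matrix over $E$ whose determinant is a nonzero scalar multiple of $p$. It remains to rescale one row. $\square$

**Remark 7.1.** The differences of the $n$ points of $\mathcal C$ on the line $z=0$ are nonzero divisor classes. They generate a Galois module with $n-1<2g$ generators, so this module has no quotient $J[l]$ and is not torsion. It therefore spans the standard representation of the symmetric group, of dimension $n-1$. Thus the bound in Theorem 1.2 is also optimal up to $2$.

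## 8. Conclusions

For the generic bivariate polynomial of degree $n\ge5$, the smallest determinantal representation has size $2n-1$ over every extension of degree at most $n-3$. Over a suitable extension of degree $n$ the size drops to $n$. So the root computations in [7] and [15] cannot be replaced by one root of an equation of degree below $n-2$, or by unnested radicals, even if matrices of size $2n-2$ are accepted.

Two questions remain. The first is whether degree $n-2$ or $n-1$ can give a size below $2n-1$. Our argument stops there because inequality (4.4) needs $r\le n-4$. The second concerns nested radicals. For $n\le4$ the construction of [7] uses only equations that are solvable by radicals. For $n\ge5$, Theorem 1.2 does not decide whether nested radicals suffice, since solvable groups can have irreducible representations of large dimension.

## References

[1] B. Bakker and J. Tsimerman, *Functional transcendence of periods and the geometric André–Grothendieck period conjecture*, arXiv:2208.05182.

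[2] A. Beauville, *Le groupe de monodromie des familles universelles d'hypersurfaces et d'intersections complètes*, Lecture Notes in Math. 1194, Springer, 1986, 8–18.

[3] A. Beauville, *Determinantal hypersurfaces*, Michigan Math. J. 48 (2000), 39–64.

[4] D. Blázquez-Sanz, G. Casale, J. Freitag, and J. Nagloo, *A differential approach to Ax–Schanuel, I*, arXiv:2102.03384.

[5] P. Bonnet, *Minimal invariant varieties and first integrals for algebraic foliations*, arXiv:math/0602274.

[6] A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach, and B. Plestenjak, *Uniform determinantal representations*, arXiv:1607.04873.

[7] A. Buckley and B. Plestenjak, *Simple determinantal representations of up to quintic bivariate polynomials*, arXiv:1609.00498.

[8] P. Deligne, *Théorie de Hodge III*, Publ. Math. IHÉS 44 (1974), 5–77.

[9] A. C. Dixon, *Note on the reduction of a ternary quantic to a symmetrical determinant*, Proc. Cambridge Philos. Soc. 11 (1902), 350–351.

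[10] R. Donagi, *Generic Torelli for projective hypersurfaces*, Compositio Math. 50 (1983), 325–353.

[11] L. Fassina and G. P. Pirola, *A few remarks on sections of the Picard bundle of family of curves*, arXiv:2602.14888.

[12] L. Fu, R. Laterveer, and C. Vial, *The generalized Franchetta conjecture for some hyper-Kähler varieties*, J. Math. Pures Appl. 130 (2019), 1–35.

[13] O. Martin, *On a conjecture of Voisin on the gonality of very general abelian varieties*, arXiv:1902.01311.

[14] N. Mestrano and S. Ramanan, *Poincaré bundles for families of curves*, J. Reine Angew. Math. 362 (1985), 169–178.

[15] B. Plestenjak, *Minimal determinantal representations of bivariate polynomials*, arXiv:1607.03969.

[16] B. Plestenjak and M. E. Hochstenbach, *Roots of bivariate polynomial systems via determinantal representations*, arXiv:1506.02291.

[17] W. Schmid, *Variation of Hodge structure: the singularities of the period mapping*, Invent. Math. 22 (1973), 211–319.

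[18] J.-P. Serre, *Linear Representations of Finite Groups*, Springer, 1977.

[19] J. Steenbrink and S. Zucker, *Variation of mixed Hodge structure I*, Invent. Math. 80 (1985), 489–542.

[20] C. Voisin, *Hodge Theory and Complex Algebraic Geometry II*, Cambridge University Press, 2003.

[21] C. Voisin, *Chow rings and gonality of general abelian varieties*, Ann. H. Lebesgue 1 (2018), 313–332.

[22] C. Voisin, *On the Chow ring of very general abelian varieties and a question of Pirola*, arXiv:2607.07053.
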